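# Exact Correlation Decay and Asymptotic Independence for Kernel Convolutions of the Order Based Dependent Dirichlet Process

Claude

*Autonomous unpublished manuscript*

## Abstract

Das and Bhattacharya (2014) built a nonstationary space-time process by convolving a kernel with the order based dependent Dirichlet process. Their central theorem says that its correlation tends to one at short range and to zero at long range. It gives no rate and concerns second moments only.

In this article we find the exact asymptotics at both ends, with explicit constants, in every dimension $d\ge2$, for the spatial and the space-time orderings, and uniformly in the direction of the lag. We then pass from correlation to the joint law. For any square integrable kernel, the correlation of the ordering bounds the total variation distance from independence between two arbitrary groups of responses. For bounded kernels we find the leading term of the dependence between two distant responses. It has rank one and involves a Dirichlet process whose concentration is raised from $\alpha$ to $\alpha+1$. This gives the asymptotics of the $\beta$-mixing coefficient, the maximal correlation and the mutual information.

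The underlying random measures, in contrast, have maximal correlation one at every lag. Finally, we characterize the nonstationary Poisson processes for which the spatial correlation vanishes at infinity.

## 1. Introduction

A model for environmental data should allow dependence to change over space and time, while letting remote observations be nearly independent. Nonparametric priors often miss the second requirement, because distant sites share the same random weights or atoms.

Griffin and Steel (2006) (henceforth GS) introduced the order based dependent Dirichlet process (ODDP). Its stick-breaking variables are attached to the points of a Poisson process, and each site uses them in order of distance. Das and Bhattacharya (2014) (henceforth DB) integrated a site-dependent kernel against the resulting measures $G_x$ to obtain a nonstationary field $f$. Their main argument for this model is the theorem in their Section 3.2:
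$$
\operatorname{Corr}(f(x),f(y))\to1\ \text{ as }|x-y|\to0,\qquad \operatorname{Corr}(f(x),f(y))\to0\ \text{ as }|x-y|\to\infty. \tag{1.1}
$$

This leaves three questions. How fast are the limits reached? Are distant responses nearly independent, given that $f$ is not Gaussian? Is stationarity of the Poisson process needed? We answer all three. For example, in the plane, with intensity $\lambda$ and concentration $\alpha$, the correlation $\rho$ of the ODDP at distance $L$ satisfies
$$
1-\rho\sim\frac{4\sqrt{2\lambda}}{\pi(\alpha+1)\sqrt{\alpha+2}}\,L\quad(L\to0),\qquad 
\rho\sim\frac{\alpha+1}{\alpha+2}\exp\Big\{-\frac{\pi\lambda L^2}{2(\alpha+1)}\Big\}\quad(L\to\infty).
$$
For a bounded kernel whose own covariance stays away from zero, $\rho$ is also the exact order of the distance from independence between two remote responses.

Section 2 reviews earlier results and Section 3 defines the model. Section 4 gives the sharp form of (1.1), Section 5 treats joint distributions, and Section 6 treats nonstationary orderings. Section 7 concludes. All proofs are in the supplement that follows, whose sections carry the prefix "S-".

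## 2. Overview of available results

### 2.1 Dependent Dirichlet processes

The closest earlier results are those of GS and DB. GS expressed the ODDP correlation as an integral. On the line they evaluated it as $\{1+2\lambda L/(\alpha+2)\}e^{-2\lambda L/(\alpha+1)}$ for the spatial ordering and $e^{-\lambda L/(\alpha+1)}$ for the temporal ordering. We therefore take $d\ge2$. DB showed that the correlation of $f$ is the product of the ODDP correlation and a kernel correlation, and deduced (1.1).

Quintana et al. (2022) survey the later constructions, and Iturriaga et al. (2022) study continuity and association for dependent Dirichlet processes on Polish spaces. We know of no earlier asymptotic formula for the ODDP when $d\ge 2$, and of no earlier bound on its mixing coefficients.

### 2.2 Poisson functionals and tessellations

As $\alpha\to0$, the spatial ODDP correlation becomes the probability that two sites lie in the same Poisson–Voronoi cell, a quantity going back to Gilbert (1962). Upper bounds on $\beta$-mixing coefficients of tessellations are due to Heinrich (1994) and Gusakova et al. (2021), among others. Błaszczyszyn et al. (2026) develop a general limit theory based on decay of correlations for bounded Lipschitz functions of marks. Our aim is different: we seek the leading term, for a field that depends on infinitely many Poisson points at each site.

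Our main probabilistic tool is the covariance identity in Last and Penrose (2017, Theorem 20.2). Controlling covariances by second differences is an idea we take from Last et al. (2016). The inequality in Theorem 4(i) has the form of the quasi-association inequality of Bulinski and Suquet (2001).

## 3. Kernel convolution of ODDP

### 3.1 Overview of ODDP

We consider the two orderings used by DB.

- **(S)** Spatial: $U(x)=\mathbb R^d$.
- **(ST)** Space-time: the last coordinate is time, and $U(x)=\{z\in\mathbb R^d:z_d\le x_d\}$.

Let $\Lambda$ be a locally finite, absolutely continuous measure on $\mathbb R^d$ with $\Lambda(U(x))=\infty$ for all $x$. Let $\Phi$ be a Poisson process with intensity $\Lambda$. Its points $z$ carry independent marks $V_z\sim\mathrm{Beta}(1,\alpha)$ and $\theta_z\sim G_0$, where $\alpha>0$ and $G_0$ is a distribution on a Euclidean space. We write $|\cdot|$ for both Euclidean norm and volume. For $z\in U(x)$ put
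$$
A_x(z)=\{w\in U(x):|w-x|<|z-x|\},\qquad R_x(z)=\prod_{w\in\Phi\cap A_x(z)}(1-V_w).
$$
The ODDP is
$$
G_x=\sum_{z\in\Phi}p_z(x)\delta_{\theta_z},\qquad p_z(x)=V_zR_x(z)\mathbf 1\{z\in U(x)\}.
$$
By Sethuraman (1994), $G_x\sim DP(\alpha G_0)$ for each $x$.

### 3.2 The convolution and its correlation

The field and the responses are
$$
f(x)=\int K(x,\theta)\,dG_x(\theta),\qquad Y_x=f(x)+\epsilon_x,
$$
with independent $N(0,\sigma^2)$ errors, $\sigma>0$. The kernel and all hyperparameters are fixed. We assume $0<\operatorname{Var}_{G_0}K(x,\theta)<\infty$ for all $x$. Let $C_K(x,y)$ and $r_K(x,y)$ be the covariance and correlation of $K(x,\theta)$ and $K(y,\theta)$ under $G_0$. Put $\bar K_x=E_{G_0}K(x,\theta)$, $\tau_x^2=\operatorname{Var}f(x)$ and $q=2/(\alpha+2)$.

For stationary $\Phi$ the next lemma is due to GS and DB. Section S-1 includes its short proof.

**Lemma 1.** *Let*
$$
\rho(x,y)=q\int_{U(x)\cap U(y)}\exp\Big\{-\frac{\Lambda(A_x(z))+\Lambda(A_y(z))-q\Lambda(A_x(z)\cap A_y(z))}{\alpha+1}\Big\}\Lambda(dz). \tag{3.1}
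$$
*Then $\operatorname{Cov}(f(x),f(y))=C_K(x,y)\rho(x,y)/(\alpha+1)$ and $\operatorname{Corr}(f(x),f(y))=r_K(x,y)\rho(x,y)$.*

Unless stated otherwise, $\Lambda(dz)=\lambda\,dz$ from now on. Then $\rho$ depends only on the lag $h=y-x$. We write it as $\rho(h)$ and put $L=|h|$.

In case (ST), label the sites so that $y$ is not earlier than $x$. Let $t\ge0$ be the time lag and $s\ge 0$ the length of the spatial lag. In case (S), put $s=L$ and $t=0$. With $\omega_d$ the volume of the unit ball in $\mathbb R^d$, set
$$
c=\omega_d\ \text{ in case (S)},\qquad c=\omega_d/2\ \text{ in case (ST)},\qquad \kappa=\frac{\lambda}{\alpha+1},\qquad k=\kappa c.
$$
Thus $|A_x(z)|=c|z-x|^d$.

## 4. Exact behaviour of the correlation

### 4.1 Short lags

**Theorem 2.** *Let $W,W'$ be independent and uniform on $\{w\in U(0):|w|=1\}$, and let*
$$
N(h)=\frac{\kappa\,\Gamma(2-1/d)}{(\lambda qc)^{1-1/d}}\Big\{\frac{qdc}{2}\,E|\langle W-W',h\rangle|+\omega_{d-1}t\Big\}.
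$$
*Then $1-\rho(h)=N(h)+o(L)$ as $L\to0$. Consequently,*
$$
1-\operatorname{Corr}(f(x),f(y))=1-r_K(x,y)+r_K(x,y)N(h)+o(L).
$$

The proof is in Section S-2. The function $N$ is a norm. The first limit in (1.1) thus holds exactly when $r_K\to1$, and it is never faster than linear. In particular, once the ordering is treated as random, no choice of kernel makes $f$ mean square differentiable.

### 4.2 Long lags

Let $a\in[0,s]$ and $b>0$ be the unique solution of
$$
a^{d-1}=(s-a)b^{d-2},\qquad b^2=(s-a)^2+t^2. \tag{4.1}
$$
With the convention $0^0=1$, put
$$
H_1=a^{d-2}+b^{d-2},\qquad H_2=H_1+(d-2)\{a^{d-2}+(s-a)^2b^{d-4}\}.
$$

**Theorem 3.** *As $L\to\infty$, the following hold uniformly in the direction of $h$. In case (S),*
$$
\rho(h)\sim\frac{\lambda q}{\sqrt{d-1}}\Big(\frac{\pi}{kd\,(L/2)^{d-2}}\Big)^{d/2}e^{-2k(L/2)^d}. \tag{4.2}
$$
*In case (ST),*
$$
\rho(h)\sim\frac{\lambda q\,\{2\pi/(kd)\}^{(d-1)/2}}{H_1^{(d-2)/2}H_2^{1/2}}\;e^{-k(a^d+b^d)}\int_0^\infty e^{-kd\,(b^{d-2}tv+H_1v^2/2)}\,dv. \tag{4.3}
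$$

The proof is in Section S-3. Multiplying by $r_K(x,y)$ gives the asymptotics of $\operatorname{Corr}(f(x),f(y))$ for every kernel.

Formula (4.3) shows that the space-time ordering is anisotropic. The exponent is $kL^d$ at a purely temporal lag, but only $2^{1-d}kL^d$ at a purely spatial one.

It also shows how separability depends on the dimension. For $d=2$ we have $a^2+b^2=s^2/2+t^2$, and the right side of (4.3) is a function of $s$ times a function of $t$. For $d\ge3$ and $s,t>0$,
$$
a^d+b^d>a^d+(s-a)^d+t^d\ge2^{1-d}s^d+t^d.
$$
Along every oblique ray, $\rho$ is then negligible compared with the product of its spatial and temporal margins.

## 5. Dependence beyond correlation

### 5.1 Arbitrary groups of sites

For random elements $X,X'$, let $\beta(X,X')$ be the total variation distance between their joint law and the product of their marginal laws. For densities this is half the $L^1$ distance.

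**Theorem 4.** *Let $\Lambda$ be any intensity allowed in Section 3.1.*

*(i) Let $S,T$ be finite sets of sites. Let $\varphi:\mathbb R^S\to\mathbb R$ be Lipschitz with constant $l_x$ in coordinate $x$, and let $\psi:\mathbb R^T\to\mathbb R$ be Lipschitz with constant $l'_y$ in coordinate $y$. Then*
$$
\big|\operatorname{Cov}\big(\varphi(f|_S),\psi(f|_T)\big)\big|\le2\sum_{x\in S}\sum_{y\in T}l_xl'_y\,\tau_x\tau_y\,\rho(x,y).
$$

*(ii) For disjoint countable sets $S,T$,*
$$
\beta\big((Y_x)_{x\in S},(Y_y)_{y\in T}\big)\le\frac{2}{\pi\sigma^2}\sum_{x\in S}\sum_{y\in T}\tau_x\tau_y\,\rho(x,y).
$$

The proof is in Section S-4. The theorem needs only the moments required to define the correlation. Part (i) is optimal up to the factor 2, as one sees by taking single sites, identity maps and a kernel that does not depend on the site.

### 5.2 The leading term

Let $G^+\sim DP((\alpha+1)G_0)$ and $f^+(x)=\int K(x,\theta)\,dG^+(\theta)$. For $\varphi\in C^2[-M,M]$, put $\|\varphi\|=\sup|\varphi'|+M\sup|\varphi''|$. Finally, put
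$$
\varepsilon_L=L^{-d(d-1)/2}.
$$

**Theorem 5.** *Suppose $|K|\le M$. There are constants $C,c_0>0$, depending only on $\alpha,\lambda,d$, such that for $L\ge1$ and $\|\varphi\|,\|\psi\|\le1$,*
$$
\big|\operatorname{Cov}\big(\varphi(f(x)),\psi(f(y))\big)-E\psi'(f^+(y))\operatorname{Cov}\big(\varphi(f(x)),f(y)\big)\big|\le CM^2\varepsilon_L\,\rho(h), \tag{5.1}
$$
$$
\big|\operatorname{Cov}\big(\varphi(f(x)),\psi(f(y))\big)-E\varphi'(f^+(x))\,E\psi'(f^+(y))\operatorname{Cov}\big(f(x),f(y)\big)\big|\le CM^2\big(\varepsilon_L+e^{-c_0s^d}\big)\rho(h). \tag{5.2}
$$

The proof is in Section S-5. A formula like (5.2) holds for weakly correlated Gaussian variables (Price, 1958), with the derivatives averaged under the true marginals. Here they are averaged under a different law. Two remote sites interact through a single Poisson point, which receives only the part of the stick left by all nearer points. Weighting by that remainder turns $\mathrm{Beta}(1,\alpha)$ into $\mathrm{Beta}(1,\alpha+1)$.

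To apply this to the responses, let $m_x$ and $m_x^+$ be the densities of $Y_x$ and $f^+(x)+\epsilon_x$. Define
$$
g_x=-(m_x^+)'/m_x,\qquad \chi(r)=E(Y_y\mid Y_x=r)-EY_y.
$$
Norms of $g_x$ and $\chi$ are taken in $L^p(m_x)$, and norms of $g_y$ in $L^p(m_y)$. Write $\mathcal R$ for maximal correlation, the supremum of the correlation over square integrable functions of each variable. Write $\mathcal I$ for mutual information.

**Corollary 6.** *Suppose $|K|\le M$. As $L\to\infty$, uniformly in the sites,*
$$
\beta(Y_x,Y_y)=\tfrac12\|\chi\|_1\|g_y\|_1+O(\varepsilon_L\rho),\qquad 
\mathcal R(Y_x,Y_y)=\|\chi\|_2\|g_y\|_2+O(\varepsilon_L\rho),
$$
$$
\mathcal I(Y_x,Y_y)=\tfrac12\|\chi\|_2^2\|g_y\|_2^2+O(\varepsilon_L\rho^2).
$$
*If $|C_K(x,y)|$ stays bounded away from zero, then $\beta$, $\mathcal R$ and $\sqrt{\mathcal I}$ all have exact order $\rho(h)$. If $s\to\infty$, which is automatic in case (S), then*
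$$
\|\chi\|_p=\frac{|C_K(x,y)|}{\alpha+1}\,\|g_x\|_p\,\rho(h)+o(\rho(h)),\qquad p=1,2.
$$

**Remark 7.** In case (ST), the term $e^{-c_0s^d}$ cannot be deleted from (5.2). When $s$ is bounded, the shared Poisson point stays near the earlier site, where its effect is not linear.

The corollary and the remark are proved in Section S-6.

### 5.3 The random measures do not decouple

Asymptotic independence does not extend to all functionals of the measures themselves.

**Theorem 8.** *If $G_0$ has no atoms, then $\mathcal R(G_x,G_y)=1$ for all $x,y$, in both cases (S) and (ST).*

The proof, in Section S-7, uses functionals that emphasize the very small weights.

## 6. Nonstationary orderings

DB work with a stationary $\Phi$ because their calculation uses the refined Campbell theorem. The Mecke equation removes this restriction, and we obtain an exact condition for the second limit in (1.1).

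**Theorem 9.** *In case (S), let $\Lambda$ be any intensity allowed in Section 3.1, and fix $x$. Then $\rho(x,y)\to0$ as $|y|\to\infty$ if and only if no open half-space has finite positive $\Lambda$-measure.*

The proof is in Section S-8. Under this condition the correlation vanishes for every kernel, and $\beta(Y_x,Y_y)\to0$ whenever $\tau_y$ is bounded. Otherwise the second limit in (1.1) fails for every kernel that does not depend on the site.

The condition holds for any density bounded below by a positive multiple of $(1+|z|)^{-d}$. It fails for the planar density $\exp(-z_1-z_2^2)$, which is positive everywhere and has infinite mass.

## 7. Summary and conclusion

We have replaced both limits in the theorem of DB by exact asymptotic formulas, and strengthened vanishing correlation to asymptotic independence of the responses, with a matching rate. The dependence decays exponentially in the $d$-th power of the lag. Its leading term has rank one and is governed by the concentration $\alpha+1$.

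These results are conditional on the hyperparameters. The total variation statements use the observation noise, and the expansion of Theorem 5 uses boundedness of the kernel. We have not determined the mixing rate of the noiseless pair $(f(x),f(y))$.

# Supplementary Material

Constants $C,c_1,c_2,\dots$ are positive and depend only on $\alpha,\lambda,d$, unless stated otherwise. The value of $C$ may change between occurrences.

## S-1. Preliminaries and proof of Lemma 1

The marked points $\xi=(z,v,\theta)$ form a Poisson process $\eta$ with intensity $\mu=\Lambda\otimes\mathrm{Beta}(1,\alpha)\otimes G_0$. Write $D_\xi F=F(\eta+\delta_\xi)-F(\eta)$. For $u\in[0,1]$, let $(\eta,\eta^u)=(\eta_0+\eta_1,\eta_0+\eta_2)$, where $\eta_0,\eta_1,\eta_2$ are independent Poisson processes with intensities $u\mu$, $(1-u)\mu$ and $(1-u)\mu$.

We use three results from Last and Penrose (2017).

- *Laplace functional.* For $0\le g\le1$, $E\prod_{\xi\in\eta}g(\xi)=\exp\{-\int(1-g)\,d\mu\}$.
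- *Mecke equation.* For $g\ge0$, $E\sum_{\xi\in\eta}g(\xi,\eta-\delta_\xi)=\int Eg(\xi,\eta)\,\mu(d\xi)$.
- *Covariance identity.* If $F,G\in L^2(\mathbb P)$ and $DF,DG\in L^2(\mathbb P\otimes\mu)$, then for $u_0\in[0,1]$,
$$
\operatorname{Cov}\big(F(\eta),G(\eta^{u_0})\big)=\int_0^{u_0}\!\!\int E\big[D_\xi F(\eta)\,D_\xi G(\eta^u)\big]\mu(d\xi)\,du. \tag{S.1}
$$

Their Theorem 20.2 is the case $u_0=1$ of (S.1). For general $u_0$, apply that case to the conditional expectations of $F(\eta)$ and $G(\eta^{u_0})$ given $\eta_0$, whose intensity is $u_0\mu$. Conditioning commutes with $D$, and resampling a fraction $1-u$ of $\eta_0$ gives a pair distributed as $(\eta,\eta^{uu_0})$. A change of variable yields (S.1).

We have $EV=1/(\alpha+1)$, $EV^2=q/(\alpha+1)$ and $2-q=q(\alpha+1)$. The Laplace functionals of $\eta_0,\eta_1,\eta_2$ give
$$
E\big[R_x(z;\eta)R_y(z';\eta^u)\big]=\exp\Big\{-\frac{\Lambda(A_x(z))+\Lambda(A_y(z'))-uq\Lambda(A_x(z)\cap A_y(z'))}{\alpha+1}\Big\}. \tag{S.2}
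$$
This is nondecreasing in $u$.

*Proof of Lemma 1.* Given the positions and the $V$-marks, the $\theta$-marks are independent and the weights sum to one. Hence
$$
\operatorname{Cov}(f(x),f(y))=C_K(x,y)\,E\sum_zp_z(x)p_z(y).
$$
By the Mecke equation and (S.2) with $u=1$, the expectation equals $\rho(x,y)/(\alpha+1)$. The map $z\mapsto\Lambda(A_x(z))$ sends $\Lambda|_{U(x)}$ to Lebesgue measure on $(0,\infty)$. Thus $\rho(x,x)=q\int_0^\infty e^{-qr}dr=1$, and the correlation formula follows. ∎

We also record the effect of adding a point. For $z\in U(x)$, write
$$
f(x)=F_x(z)+R_x(z)T_x(z).
$$
Here $F_x(z)$ is the sum of the terms from points in $A_x(z)$, and $T_x(z)$ is the stick-breaking sum built from the points in $U(x)\setminus A_x(z)$ alone. The variable $T_x(z)$ has mean $\bar K_x$ and is independent of $(F_x(z),R_x(z))$. Adding $\xi$ replaces $T_x(z)$ by $vK(x,\theta)+(1-v)T_x(z)$, so
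$$
D_\xi f(x)=vR_x(z)\{K(x,\theta)-T_x(z)\}\,\mathbf 1\{z\in U(x)\}. \tag{S.3}
$$

## S-2. Proof of Theorem 2

Take $x=0$, so that $U:=U(0)\subseteq U(h)$. Let $\nu=\lambda qc$, and let $Z$ have density $\lambda qe^{-\nu|z|^d}$ on $U$. Then $W=Z/|Z|$ is uniform on $\mathbb S=\{w\in U:|w|=1\}$, which has area $dc$, and $\nu|Z|^d$ is an independent standard exponential variable.

Insert $2|A\cap A'|=|A|+|A'|-|A\triangle A'|$ in (3.1). This gives
$$
\rho(h)=Ee^{-X},\qquad X=\frac\nu2\big(|Z-h|^d-|Z|^d\big)+\frac{\kappa q}{2}\,|A_0(Z)\triangle A_h(Z)|. \tag{S.4}
$$

Put $r=|Z|$. Inside $U$, the symmetric difference lies in the shell $\{w:\big||w|-r\big|\le2L\}$. Outside $U$, it is a slice of thickness $t$ of a ball of radius at most $r+L$. Since $\kappa q\le\nu/c$,
$$
|X|\le C_d\,\nu L(r+L)^{d-1}, \tag{S.5}
$$
where $C_d$ depends only on $d$.

Fix $Z\ne0$ and let $h\to0$. The boundary of the ball $B(h,|Z-h|)$ in direction $w$ is at the distance $\varrho$ solving $\varrho^2-2\varrho\langle w,h\rangle=r^2-2r\langle W,h\rangle$. Thus $\varrho=r+\langle w-W,h\rangle+O(L^2)$, uniformly in $w$. The slice has volume $\omega_{d-1}r^{d-1}t+O(L^2)$. Polar integration gives
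$$
X=r^{d-1}\Big[-\frac{\nu d}{2}\langle W,h\rangle+\frac{\kappa q}{2}\Big(\int_{\mathbb S}|\langle w-W,h\rangle|\,dw+\omega_{d-1}t\Big)\Big]+O(L^2).
$$

For $L\le1$, (S.5) bounds $|1-e^{-X}|/L$ by $C(1+r)^{d-1}e^{C(1+r)^{d-1}}$, which has finite expectation. By dominated convergence, $1-\rho(h)$ is the expectation of the displayed first-order term, up to $o(L)$. To evaluate it, use
$$
Er^{d-1}=\nu^{-(1-1/d)}\Gamma(2-1/d),\qquad E\langle W,h\rangle=-\frac{\omega_{d-1}t}{dc},\qquad \frac{\lambda q+\kappa q}{2}=\kappa.
$$
The result is $N(h)$. The second assertion follows from Lemma 1. ∎

## S-3. Proof of Theorem 3

Take $x=0$ and rotate the spatial coordinates so that $h=se_1+te_d$. Write $U=U(0)$ and
$$
P(z)=|z|^d+|z-h|^d,\qquad z_*=ae_1,\qquad P_*=P(z_*)=a^d+b^d,\qquad \delta=P-P_*.
$$

After substituting for $b$, the difference of the two sides of the first equation in (4.1) increases strictly in $a\in[0,s]$, from a nonpositive to a nonnegative value. So the solution exists and is unique. Since $s-a\le b$, that equation gives $s-a\le a\le b$. Also $a+b\ge L$. Hence
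$$
s/2\le a\le b,\qquad L/2\le b\le L.
$$

The function $P$ is $C^2$, with Hessian at least $d(|z|^{d-2}+|z-h|^{d-2})I\ge d(L/2)^{d-2}I$. By (4.1), $\nabla P(z_*)=-db^{d-2}te_d$, whose inner product with $z-z_*$ is nonnegative for $z\in U$. Therefore
$$
\delta(z)\ge\tfrac d2(L/2)^{d-2}|z-z_*|^2,\qquad z\in U. \tag{S.6}
$$

The next lemma says that two balls with nearly the least total volume needed to meet in $U$ overlap very little there.

**Lemma 10.** *Let $r_1,r_2\ge0$ and $\Delta=r_1^d+r_2^d-P_*\ge0$. The set $\mathcal L=\{w\in U:|w|\le r_1,\ |w-h|\le r_2\}$ satisfies*
$$
|\mathcal L|\le c\Delta\qquad\text{and}\qquad|\mathcal L|\le C\varepsilon_L\Delta^{(d+1)/2}.
$$

*Proof.* For $w\in\mathcal L$, the inequality $P(w)\ge P_*$ gives
$$
r_2^d-\Delta\le|w-h|^d\le r_2^d.
$$
The part of this shell in $U(h)\supseteq U$ has volume at most $c\Delta$. This is the first bound.

Also $\delta(w)\le\Delta$, so (S.6) gives $\mathcal L\subseteq B(z_*,\varrho)$ with $\varrho=CL(\Delta/L^d)^{1/2}$. Suppose $\varrho\le L/4$. Since $|z_*-h|\ge L/2$, this ball subtends at $h$ a solid angle of at most $C(\varrho/L)^{d-1}$. Polar integration over the shell gives $|\mathcal L|\le C\Delta(\Delta/L^d)^{(d-1)/2}$, which is the second bound. If $\varrho>L/4$, then $\Delta/L^d$ is bounded below, and the second bound follows from the first. ∎

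*Step 1: removing the overlap.* Let $I(z)=|A_0(z)\cap A_h(z)|$. By (3.1),
$$
\rho(h)=\lambda q\,e^{-kP_*}\int_Ue^{-k\delta(z)+\kappa qI(z)}dz.
$$
Let $\mathcal V=|\{z\in U:\delta(z)\le1\}|$. This formula, and convexity of $\delta$ with $\delta(z_*)=0$, give respectively
$$
e^{-kP_*}\mathcal V\le C\rho(h),\qquad|\{z\in U:\delta(z)\le n\}|\le n^d\mathcal V\quad(n\ge1). \tag{S.7}
$$
Summing over the sets $\{n-1\le\delta<n\}$, we get, for fixed $j\ge0$ and $k'>0$,
$$
e^{-kP_*}\int_U\delta^je^{-k'\delta}dz\le C_{j,k'}\,\rho(h). \tag{S.8}
$$
By Lemma 10,
$$
0\le e^{\kappa qI}-1\le\kappa qIe^{\kappa qI}\le C\varepsilon_L\delta^{(d+1)/2}e^{qk\delta}.
$$
Since $q<1$, (S.8) now yields
$$
\rho(h)=\{1+O(\varepsilon_L)\}\,\lambda q\,e^{-kP_*}\int_Ue^{-k\delta}dz. \tag{S.9}
$$

*Step 2: a uniform Laplace approximation.* Note that $U-z_*=U$. For $\zeta=(\zeta_1,\dots,\zeta_{d-1},-v)\in U$, let
$$
Q(\zeta)=d\Big\{b^{d-2}tv+\tfrac12H_2\zeta_1^2+\tfrac12H_1\Big(\sum_{i=2}^{d-1}\zeta_i^2+v^2\Big)\Big\}.
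$$
The Hessian form of $P$ at $z_*$ is
$$
dH_1|\zeta|^2+d(d-2)\big\{a^{d-2}\zeta_1^2+b^{d-4}((s-a)\zeta_1-tv)^2\big\}.
$$

First let $L=1$. The second-order Taylor polynomial of $\delta(z_*+\zeta)$ differs from $Q$ by $O(tv|\zeta|)$. The Taylor remainder is $o(|\zeta|^2)$ uniformly in $h$, because the Hessian of $|z|^d$ is uniformly continuous on compact sets. Moreover $tv\ge0$ and $Q\ge c_1(tv+|\zeta|^2)$.

Both $\delta$ and $Q$ are homogeneous of degree $d$ in $(h,\zeta)$. So for each $\epsilon\in(0,1/2)$ there is $r_\epsilon>0$, independent of $h$, such that
$$
|\delta(z_*+\zeta)-Q(\zeta)|\le\epsilon Q(\zeta)\qquad\text{for }\zeta\in U,\ |\zeta|\le r_\epsilon L.
$$

Put $J=\int_Ue^{-kQ}$. For $L\ge1$, $Q\le C$ on $\{|\zeta|\le L^{1-d}\}$, so $J\ge c_2L^{-d(d-1)}$. Both $Q(\zeta)$ and $\delta(z_*+\zeta)$ are at least $c_3L^{d-2}|\zeta|^2$. The region $|\zeta|>r_\epsilon L$ therefore contributes $o(J)$ to the integrals of $e^{-k\delta}$ and $e^{-k(1\pm\epsilon)Q}$.

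Convexity and $Q(0)=0$ give $(1+\epsilon)Q(\zeta)\le Q((1+\epsilon)\zeta)$ and $(1-\epsilon)Q(\zeta)\ge Q((1-\epsilon)\zeta)$. Since $U$ is a cone, rescaling gives
$$
(1+\epsilon)^{-d}-o(1)\le J^{-1}\int_Ue^{-k\delta}dz\le(1-\epsilon)^{-d}+o(1),
$$
uniformly in direction. With (S.9), this proves $\rho(h)\sim\lambda qe^{-kP_*}J$.

Integrating out $\zeta_1,\dots,\zeta_{d-1}$ gives (4.3). In case (S), $v$ ranges over $\mathbb R$, $t=0$, $a=b=L/2$, $H_1=2(L/2)^{d-2}$ and $H_2=(d-1)H_1$. This gives (4.2). ∎

## S-4. Proof of Theorem 4

Condition on the positions and $V$-marks of $\eta_0,\eta_1,\eta_2$, and let $\theta\sim G_0$ be independent of these processes. The factors $R_x,R_y$ are then fixed. The variable $T_x(z)$ is a convex combination of independent copies of $K(x,\theta)$. So the conditional second moment of $K(x,\theta)-T_x(z)$ is at most $2C_K(x,x)=2(\alpha+1)\tau_x^2$.

By (S.3), the conditional Cauchy–Schwarz inequality and (S.2), for every $u$,
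$$
\int E\big|D_\xi f(x;\eta)\,D_\xi f(y;\eta^u)\big|\,\mu(d\xi)\le2\tau_x\tau_y\,q\int_{U(x)\cap U(y)}E\big[R_x(z;\eta)R_y(z;\eta^u)\big]\Lambda(dz)\le2\tau_x\tau_y\,\rho(x,y). \tag{S.10}
$$
The case $x=y$, $u=1$ shows that Lipschitz functions of finitely many values of $f$ satisfy the hypotheses of (S.1). Since $|D_\xi\varphi(f|_S)|\le\sum_xl_x|D_\xi f(x)|$, part (i) follows from (S.1) and (S.10).

For (ii), first let $S,T$ be finite, and let $n_\sigma$ be the $N(0,\sigma^2)$ density. Put
$$
F_r=\prod_{x\in S}n_\sigma(r_x-f(x)),\qquad F'_{r'}=\prod_{y\in T}n_\sigma(r'_y-f(y)).
$$
The joint density of the two groups, minus the product of their densities, is $\operatorname{Cov}(F_r,F'_{r'})$. Changing one coordinate at a time and using $\int|n_\sigma'|=\sqrt{2/\pi}/\sigma$, we get
$$
\int|D_\xi F_r|\,dr\le\frac{\sqrt{2/\pi}}{\sigma}\sum_{x\in S}|D_\xi f(x)|.
$$
The same holds for $F'_{r'}$. By (S.1), Tonelli's theorem and (S.10),
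$$
\beta=\frac12\iint|\operatorname{Cov}(F_r,F'_{r'})|\,dr\,dr'\le\frac12\cdot\frac{2}{\pi\sigma^2}\sum_{x,y}2\tau_x\tau_y\,\rho(x,y).
$$
For countable sets, the total variation distance is a supremum over cylinder events, so the bound persists. ∎

## S-5. Proof of Theorem 5

By rescaling, assume $M=1$. We use the notation of Section S-3, and put $F=\varphi(f(x))$ and $G=\psi(f(y))$.

*Step 1: second differences.* Let $\xi=(z,v,\theta)$ and $\xi'=(z',v',\theta')$, with $z,z'\in U(x)$ and $z$ nearer to $x$ than $z'$. Put $\Delta_1=D_\xi f(x)$ and $\Delta_2=D_{\xi'}f(x)$. By (S.3), $|\Delta_1|\le2v$ and $|\Delta_2|\le2v'R_x(z')$, and adding $\xi$ multiplies $\Delta_2$ by $1-v$. Hence
$$
D_\xi D_{\xi'}F=\Delta_2\int_0^1\Big\{(1-v)\varphi'\big(f(x)+\Delta_1+r(1-v)\Delta_2\big)-\varphi'\big(f(x)+r\Delta_2\big)\Big\}dr.
$$
All arguments lie in $[-1,1]$. The integrand is bounded in absolute value by $v\sup|\varphi'|+4v\sup|\varphi''|\le4v$. By symmetry, for almost all pairs in either order,
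$$
|D_\xi D_{\xi'}F|\le8vv'\min\{R_x(z),R_x(z')\}\,\mathbf 1\{z,z'\in U(x)\}. \tag{S.11}
$$
The same bound holds for $G$, with $y$ in place of $x$.

*Step 2: reduction to one shared point.* We claim that
$$
\Big|\operatorname{Cov}(F,G)-\int ED_\xi F\;ED_\xi G\;\mu(d\xi)\Big|\le C\varepsilon_L\,\rho(h). \tag{S.12}
$$
By (S.1), the difference equals $\int_0^1\int\operatorname{Cov}(D_\xi F(\eta),D_\xi G(\eta^u))\,\mu(d\xi)\,du$. By (S.11), we may apply (S.1) again to the inner covariance.

For $z,z'\in U$ define
$$
\Delta(z,z')=\max(|z|,|z'|)^d+\max(|z-h|,|z'-h|)^d-P_*\ \ge\ \delta(z).
$$
Each minimum in (S.11) is attained at the farther point. Thus (S.2) and the first bound of Lemma 10 show that the left side of (S.12) is at most
$$
Ce^{-kP_*}\int_U\int_Ue^{-(1-q)k\Delta(z,z')}\,dz'\,dz. \tag{S.13}
$$

Suppose $\Delta(z,z')\le n$. Then $\delta(z)\le n$. Since $P_*\le|z|^d+|z-h|^d$, also
$$
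|z'|^d\le|z|^d+n,\qquad|z'-h|^d\le|z-h|^d+n.
$$
For fixed $z$, this confines $z'$ to a set of the form in Lemma 10, with parameter $\delta(z)+2n\le3n$. By that lemma and (S.7), the set $\{\Delta\le n\}$ has measure at most $C\varepsilon_Ln^{(3d+1)/2}\mathcal V$. Summing over $n\geq1$ bounds (S.13) by $C\varepsilon_Le^{-kP_*}\mathcal V\le C\varepsilon_L\rho(h)$. This proves (S.12).

*Step 3: the mean effect of one point.* Let $z\in U(x)$ and $R=R_x(z)$. Then
$$
ER=e^{-k|z-x|^d},\qquad ER^2/ER=e^{-c_4|z-x|^d},\qquad c_4=(\lambda q-\kappa)c>0.
$$
The values of $f(x)$ before and after adding $\xi$ are both within $R$ of $F_x(z)$. So (S.3) and the mean value theorem give
$$
\big|D_\xi F-vR\{K(x,\theta)-T_x(z)\}\varphi'(F_x(z))\big|\le2vR^2.
$$
By independence of $T_x(z)$, the subtracted term has mean $v\{K(x,\theta)-\bar K_x\}E[R\varphi'(F_x(z))]$.

Change the probability measure by the density $R/ER$. Under the new measure, given the positions of the points in $A_x(z)$, their marks are independent with law $\mathrm{Beta}(1,\alpha+1)\otimes G_0$. List these marks in order of distance, and append infinitely many independent marks with the same law. The resulting sequence is i.i.d., so its stick-breaking sum has the law of $f^+(x)$. That sum differs from $F_x(z)$ by at most $R$, whose new mean is $ER^2/ER$. Hence
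$$
\big|E[R\varphi'(F_x(z))]-ER\cdot E\varphi'(f^+(x))\big|\le ER^2.
$$
Since $ED_\xi f(x)=v\{K(x,\theta)-\bar K_x\}ER$, we obtain
$$
\big|ED_\xi F-E\varphi'(f^+(x))\,ED_\xi f(x)\big|\le4ve^{-(k+c_4)|z-x|^d},\qquad|ED_\xi F|\le2ve^{-k|z-x|^d}. \tag{S.14}
$$
The analogous bounds hold for $G$ at $y$.

*Step 4: integrating the error.* If $|z|<a/2$, then $|z-z_*|\ge a/2$, and (S.6) with $a\le L$ gives $\delta(z)\ge c_5a^d$. Thus $k\delta(z)/2+c_4|z|^d\ge c_6a^d$ throughout $U$. By (S.8) and $a\ge s/2$,
$$
\int_Ue^{-kP(z)-c_4|z|^d}dz\le Ce^{-c_0s^d}\rho(h). \tag{S.15}
$$
The same argument with $|z-h|$ and $b\in[L/2,L]$ gives
$$
\int_Ue^{-kP(z)-c_4|z-h|^d}dz\le Ce^{-c_0L^d}\rho(h)\le C\varepsilon_L\rho(h). \tag{S.16}
$$

Apply (S.12) to the pairs $(\varphi,\psi)$ and $(\varphi,\mathrm{id})$, and compare the two integrals using (S.14) and (S.16). This proves (5.1).

Next apply (S.12) to $(\varphi,\mathrm{id})$ and $(\mathrm{id},\mathrm{id})$, and compare using (S.14) and (S.15). This gives (5.2) for $\psi=\mathrm{id}$. Together with (5.1), it proves (5.2) in general. ∎

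## S-6. Proofs of Corollary 6 and Remark 7

In this section constants may also depend on $M$ and $\sigma$. Put $\varphi_r=n_\sigma(r-\cdot)$. Since $m_x(r)\ge\min_{|w|\le M}n_\sigma(r-w)$,
$$
\|\varphi_r\|\le m_x(r)B(r),\qquad B(r)=Ce^{C|r|}.
$$
Every moment of $B$ under $m_x$ is bounded uniformly in $x$. Also
$$
E\varphi_r'(f^+(x))=m_x(r)g_x(r),\qquad\operatorname{Cov}(\varphi_r(f(x)),f(y))=m_x(r)\chi(r).
$$
Thus $|g_x|\le B$, and Theorem 4(i) gives $|\chi|\le C\rho B$.

Let $m_{xy}$ be the joint density of $(Y_x,Y_y)$. Applying (5.1) to suitable multiples of $\varphi_r$ and $\varphi_{r'}$ gives
$$
\Xi(r,r'):=\frac{m_{xy}(r,r')}{m_x(r)m_y(r')}-1=\chi(r)g_y(r')+O\big(\varepsilon_L\rho\,B(r)B(r')\big).
$$
We read off the three expansions under the product law $m_x\otimes m_y$.

- The coefficient $\beta$ equals $\frac12E|\Xi|$.
- The maximal correlation is the $L^2$ operator norm of the kernel $\Xi$, which annihilates constants. The rank-one term has norm $\|\chi\|_2\|g_y\|_2$, and the error has Hilbert–Schmidt norm $O(\varepsilon_L\rho)$.
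- The mutual information is $E[(1+\Xi)\log(1+\Xi)]=\frac12E\Xi^2+O(E|\Xi|^3)$, because $E\Xi=0$ and $\Xi\ge-1$. Here $E|\Xi|^3=O(\rho^3)$, and $\rho=O(\varepsilon_L)$ by Theorem 3.

For the exact order, note first that
$$
\|g_y\|_2\ge\|g_y\|_1=\int|(m_y^+)'|\ge2m_y^+(0)\ge2n_\sigma(M).
$$
Next, $\operatorname{Cov}(f(x),f(y))=E[Y_x\chi(Y_x)]$. By the Cauchy–Schwarz inequality,
$$
\frac{C_K(x,y)^2\rho^2}{(\alpha+1)^2}\le\|\chi\|_1\,E\big[Y_x^2|\chi(Y_x)|\big]\le C\rho\,\|\chi\|_1.
$$
So $\|\chi\|_2\ge\|\chi\|_1\ge C_K(x,y)^2\rho/C$. This gives the lower bounds, and the upper bounds follow from $|\chi|\le C\rho B$ and $|g_y|\le B$. Finally, (5.2) for the pair $(\varphi_r,\mathrm{id})$ gives
$$
|\chi-\operatorname{Cov}(f(x),f(y))\,g_x|\le C(\varepsilon_L+e^{-c_0s^d})\rho B,
$$
which proves the last assertion of the corollary. ∎

For Remark 7, take $K(x,\theta)=\theta\in[-1,1]$ with $E\theta=0$ and $E\theta^3>0$. Let $\varphi(r)=r^2/4$ and $\psi=\mathrm{id}$. Then $E\varphi'(f^+(x))=0$, so the main term in (5.2) vanishes. The Mecke equation gives
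$$
\operatorname{Cov}(f(x)^2,f(y))=\lambda\,E\theta^3\,EV^3\int_UE[R_x(z)^2R_y(z)]\,dz.
$$
By the Laplace functional and $1-(1-v)^n\le nv$, the integrand is at least $e^{-kP(z)-k|z|^d}$. On $\{\delta\le1\}$, (S.6) gives $|z|\le s+C$ when $L\ge1$. By (S.7) and (S.9), $\rho\le Ce^{-kP_*}\mathcal V$ for large $L$. The covariance is therefore at least a positive multiple of $e^{-k(s+C)^d}\rho(h)$. For bounded $s$ and $t\to\infty$, this is not $O(\varepsilon_L\rho)$. ∎

## S-7. Proof of Theorem 8

Choose $g$ with values $\pm1$ and $E_{G_0}g=0$. For $\gamma\in(0,1)$, define
$$
S_\gamma(G_x)=\sum_\theta G_x(\{\theta\})^\gamma g(\theta)=\sum_zp_z(x)^\gamma g(\theta_z).
$$
The two sums agree because the $\theta$-marks are almost surely distinct. The series converges absolutely and in $L^2$, since each positive moment of the successive stick-breaking weights decreases geometrically. Its mean is zero. By the Mecke equation,
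$$
E[S_\gamma(G_x)S_\gamma(G_y)]=\lambda\,EV^{2\gamma}\int_{U(x)\cap U(y)}E[R_x(z)^\gamma R_y(z)^\gamma]\,dz.
$$

The variable $1-(1-V)^\gamma$ has the $\mathrm{Beta}(1,\alpha/\gamma)$ law. Dividing by the value at $x=y$, we see that the correlation of $S_\gamma(G_x)$ and $S_\gamma(G_y)$ is exactly $\rho(h)$ with $\alpha$ replaced by $\alpha/\gamma$.

As $\gamma\to0$, the corresponding $\nu=\lambda qc$ tends to zero. With $\mathcal E$ a standard exponential variable, (S.5) gives
$$
E|X|\le C_d\,\nu^{1/d}L\;E\big(\mathcal E^{1/d}+\nu^{1/d}L\big)^{d-1}\to0.
$$
By (S.4) and Jensen's inequality, the correlation is at least $e^{-E|X|}$, which tends to one. ∎

## S-8. Proof of Theorem 9

For a unit vector $e$, put $M_e(r)=\Lambda\{w:\langle w,e\rangle>r\}$. The numerator in the exponent of (3.1) lies between $\Lambda(A_x(z))+(1-q)\Lambda(A_y(z))$ and $\Lambda(A_x(z))+\Lambda(A_y(z))$. Also
$$
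\int e^{-\Lambda(A_x(z))/(\alpha+1)}\Lambda(dz)=\alpha+1. \tag{S.17}
$$

Suppose every $M_e(r)$ is $0$ or $\infty$, and let $|y_n|\to\infty$. Passing to a subsequence, assume $y_n/|y_n|\to e$. Put $r_0=\inf\{r:M_e(r)=0\}\in(-\infty,\infty]$. Hyperplanes are null, so $\Lambda$-almost every $z$ has $\langle z,e\rangle<r_0$, and hence $M_e(\langle z,e\rangle)=\infty$.

If $\langle w-z,e\rangle>0$, then
$$
|z-y_n|^2-|w-y_n|^2=|z|^2-|w|^2+2\langle w-z,y_n\rangle\to\infty.
$$
So $w\in A_{y_n}(z)$ eventually, and Fatou's lemma gives $\Lambda(A_{y_n}(z))\to\infty$ for $\Lambda$-almost every $z$. Dominated convergence, justified by (S.17), yields $\rho(x,y_n)\to0$.

Conversely, suppose $0<M_e(r)<\infty$, and take $y_n=ne$. Let $\langle z,e\rangle>r$. Every $w\in A_{y_n}(z)$ satisfies $\langle w,e\rangle>n-|z-ne|$, and the right side tends to $\langle z,e\rangle$. Thus $\Lambda(A_{y_n}(z))\le M_e(r)$ eventually. By Fatou's lemma,
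$$
\liminf_n\rho(x,y_n)\ge q\int_{\langle z,e\rangle>r}\exp\Big\{-\frac{\Lambda(A_x(z))+M_e(r)}{\alpha+1}\Big\}\Lambda(dz)>0.\qquad∎
$$
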